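# THE ASYMPTOTICALLY EXACT COMPLEXITY OF FORWARD-BACKWARD SPLITTING WITH ANY NUMBER OF INERTIAL PARAMETERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $T$ be the forward-backward operator, with a fixed step $\lambda$, of an $\alpha$-co-coercive operator and a maximal monotone operator. We determine the smallest residual $\|y-Ty\|$ that a deterministic method can guarantee from $N$ evaluations of $T$ in an infinite-dimensional Hilbert space. For every fixed $\kappa=\lambda/\alpha>0$, it equals $(2m(\kappa)+o(1))R/N$, where $R$ bounds the initial distance to a solution and $m$ is an explicit function. The lower bound covers any number of inertial parameters and any deterministic online rule. Anchored multi-step methods with one restart and best-iterate output come arbitrarily close to its constant. For $\lambda=\alpha$ this constant is $4/\pi$, whereas Halpern's method gives $4/3$. We also show that $1-m(\kappa)$ is the supremum of the sum of finitely many constant inertial parameters for which weak convergence always holds.

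**Keywords.** Conformal mapping; Forward-backward splitting; Halpern iteration; Lower complexity bound; Multi-step inertia.

## 1. INTRODUCTION

Consider the inclusion
$$0\in Ax+Bx \tag{1.1}$$
in a real Hilbert space $H$, where $A:H\to H$ is $\alpha$-co-coercive and $B:H\to2^H$ is maximal monotone. For $\lambda>0$, its solutions are the fixed points of the forward-backward operator [22]
$$T=J^B_\lambda(I-\lambda A),\qquad J^B_\lambda=(I+\lambda B)^{-1}.$$
Throughout, $\kappa=\lambda/\alpha$. Inertial methods evaluate $T$ at an extrapolated point:
$$w^k=x^{k-1}+\sum_{j=1}^d\theta_j(x^{k-j}-x^{k-j-1}),\qquad x^k=Tw^k,\qquad k\ge1. \tag{1.2}$$

Alvarez and Attouch [1] treated $d=1$ and $A=0$. The multi-step results in [4, 15] use summability conditions, enforced by online rules. Jolaoso, Shehu, Yao and Xu [10] proved weak convergence without such a rule for $d=2$ and $\kappa<2$. Their hypotheses include $\theta_2\le0\le\theta_1<(1-\beta)/(1+\beta)$, where $\beta=2/(4-\kappa)$, and they left error estimates for future work. The only property of $T$ used in their proof is that it is $\beta$-averaged, that is, $I-(I-T)/\beta$ is nonexpansive.

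The best residual bound that we know of rests on the same property, which remains valid for $\kappa<4$ (see [6, 13] for this range). Halpern's iteration [7] for $I-(I-T)/\beta$ produces, after $N$ evaluations, a point $y$ with
$$\|y-Ty\|\le\frac{2\beta\|x^0-x^*\|}{N+1} \tag{1.3}$$
for every solution $x^*$; see Lieder [16] and Kim [12]. Park and Ryu [21] proved that this is optimal over all $\beta$-averaged operators. See also [9] for adaptive proximal point methods.

**Motivation and Innovation.** We ask how far the method of [10] can be improved if the number of inertial parameters, their signs and the rule for choosing them are all free. The optimality of (1.3) does not answer this question, because forward-backward operators form a smaller class.

**Example 1.1.** For $\lambda=\alpha$, the operator $T$ is an arbitrary composition of two firmly nonexpansive maps. Its averagedness constant $2/3$ is sharp. Nevertheless, the eigenvalues of linear compositions fill only a cardioid inside the disc allowed by averagedness [8].

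It is not evident that a method can exploit this gap when $A$ and $B$ are nonlinear. We show that it can, and by exactly how much. Define
$$m(\kappa)=\begin{cases}\dfrac2\pi\,\dfrac{\arctan\sqrt{1-\kappa}}{\sqrt{1-\kappa}},&0<\kappa<1,\\[2mm] 2/\pi,&\kappa=1,\\[1mm] \dfrac{\pi}{2K(1-b)\sqrt{\kappa-1}},&\kappa>1.\end{cases} \tag{1.4}$$
Here $K$ and $K'$ are the complete elliptic integrals of the first kind with moduli $|b|$ and $\sqrt{1-b^2}$. The number $b\in(-1,1)$ has the sign of $\kappa-2$ and solves $\cosh(\pi K'/(2K))=\kappa/|\kappa-2|$, with $b=0$ for $\kappa=2$.

For every fixed $\kappa>0$, we prove the following.

- In infinite dimension, no deterministic method that accesses (1.1) only through $N$ evaluations of $T$ can guarantee a residual below $(2m(\kappa)-o(1))\|x^0-x^*\|/N$ (Theorem 3.1).
- This constant is optimal (Theorem 3.3). It is strictly smaller than the constant in (1.3) for $\kappa\in(0,4)\setminus\{2\}$, and it is finite for $\kappa\ge4$, where (1.3) is unavailable.
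- The supremum of $\theta_1+\dots+\theta_d$, over all $d$ and all parameters for which (1.2) always converges weakly to a solution, is $1-m(\kappa)$ (Theorem 3.2).

Several tools are borrowed. Conformal maps are classical in the design of linear iterations [5], and the maps onto conics appear in [11]. Our lower bound combines an asymptotic Bernstein inequality (compare [19]) with the resisting oracle technique [20, 21]. Frequency-dependent multipliers and the homotopy argument come from control theory [18, 24]; they were applied to algorithms in [14, 25]. The upper bound rests on two further steps. We express the modulus of the conformal map, or of a dilation of it, through multipliers that are valid for all monotone operators. We then transfer the resulting inequality to an anchored iteration without losing the leading constant.

**Organization.** Section 2 contains the tools. Section 3 presents the algorithm and proves the three theorems. Section 4 compares the constants, and Section 5 concludes.

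## 2. PRELIMINARIES

Resolvents of maximal monotone operators are exactly the firmly nonexpansive maps on $H$ [2]. Define quadratic forms on $H^3$ by
$$Q_1(w,x,u)=\langle u,w\rangle-\|u\|^2/\kappa,\qquad Q_2(w,x,u)=\langle w-x-u,x\rangle,$$
and put $\xi(w)=(w,Tw,\lambda Aw)$. Co-coercivity of $A$ and firm nonexpansiveness of $J^B_\lambda$ read
$$Q_i(\xi(w)-\xi(w'))\ge0,\qquad i=1,2. \tag{2.1}$$
Adding these inequalities and maximizing over $u$ gives, for every solution $x^*$,
$$\langle w-Tw,Tw-x^*\rangle\ge-\tfrac\kappa4\|w-Tw\|^2. \tag{2.2}$$
Both $T$ and $\lambda A$ are $(1+\kappa)$-Lipschitz.

**Definition 2.1.** A *method with $N$ calls* chooses queries $w^1,\dots,w^N$ and then an output $y$. Each is a deterministic function of $x^0$ and of the answers $Tw^j$ already received. For infinite-dimensional $H$, let $\mathcal R_N(\kappa)$ be the infimum over such methods of $\sup\|y-Ty\|$. The supremum is over all $A$, $B$, $x^0$ for which (1.1) has a solution within distance $1$ of $x^0$.

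We use two classical facts.

**(F1)** (Nevanlinna's representation; see [17].) Let $a>0$. Let $f$ be holomorphic on $\mathbb C\setminus[a,\infty)$ and real on $(-\infty,a)$, with $\operatorname{Im}f\ge0$ in the upper half-plane. Then $f(z)=f(0)+\int z(1-\sigma z)^{-1}d\nu(\sigma)$ for a finite positive measure $\nu$ on $[0,1/a]$.

**(F2)** (Bernstein's inequality [3, Chapter 11].) If $f$ is entire and $|f(v)|\le e^{a|\operatorname{Im}v|}$, then $|f'(0)|\le a$.

Let $\mathbb D$ be the open unit disc and $\mathbb T$ its boundary. Put
$$h(g)=\tfrac\kappa2|g|+(1-\tfrac\kappa2)\operatorname{Re}g,\qquad\Omega=\{g:h(g)<1\},\qquad\Sigma=\{\tau:|\tau|^2\le h(\tau)\}.$$
The convex domain $\Omega$ is bounded by a conic with focus $0$. Let $\Phi:\mathbb D\to\Omega$ be the conformal bijection with $\Phi(0)=0$ and $\Phi'(0)>0$. Then $1/\Phi$ maps $\mathbb D$ onto the complement of the compact set $\Sigma$ in the Riemann sphere.

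Let $\mathcal P$ be the class of functions $P(z)=\int(1-\sigma z)^{-1}d\nu(\sigma)$, where $\nu\ne0$ is a finite positive measure with compact support in $[0,1)$.

**Lemma 2.1.** *The map $\Phi$ extends holomorphically near $1$, with $\Phi(1)=1$ and $\Phi'(1)=m(\kappa)$. For each $\varepsilon>0$, there is a function $F(z)=zP(z)$ or $F(z)=zP(-z)$, with $P\in\mathcal P$, such that $F(1)=1$, $F'(1)<m(\kappa)+\varepsilon$, and $h(F)\le1$ on $\mathbb T$.*

*Proof.* We use the identities
$$2\big|\sin^2\tfrac{s+iy}2\big|=\cosh y-\cos s,\qquad2\operatorname{Re}\sin^2\tfrac{s+iy}2=1-\cos s\cosh y. \tag{2.3}$$
For $\kappa=2$, take $F(z)=\Phi(z)=z$. For the other $\kappa>1$, we claim that
$$\Phi(z)=f\sin^2\frac{\pi v}{2K},\qquad z=b\operatorname{sn}^2(v,|b|),\qquad f=\frac{\kappa-2}{\kappa-1}.$$
The function $|b|\operatorname{sn}^2$ maps the rectangle $(0,K)\times(0,K')$ conformally onto the upper half-plane. It sends the lower half of the rectangle to the upper half-disc, and the top side to $[1/|b|,\infty]$. The function $\sin^2(\pi v/(2K))$ maps the rectangle injectively into the upper half-plane and is real on the other three sides. By (2.3) and the choice of $b$, we have $h(f\sin^2(\pi v/(2K)))=1$ when $\operatorname{Im}v=K'/2$.

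Reflection now proves the claim. It also shows that (F1) applies with $a=1/|b|$ to $\Phi(z)$ if $b>0$, and to $-\Phi(-z)$ if $b<0$. Take $F=\Phi$. The value of $\Phi'(1)$ follows from
$$\Phi'(z)^2=\frac{\pi^2}{4K^2}\,\frac{\Phi(z)(f-\Phi(z))}{z(b-z)(1-bz)}.$$

For $\kappa<1$, put $\omega=\arctan\sqrt{1-\kappa}$ and $s+iy=(8\omega/\pi)\arctan\sqrt z$. For $z\in\mathbb D$, this quantity is defined up to sign and ranges over the strip $|s|<2\omega$. By (2.3),
$$\Phi(z)=\frac{\sin^2\frac{s+iy}2}{\sin^2\omega},\qquad h(\Phi(z))=\frac{1-\cos2\omega\cos s-(\cos s-\cos2\omega)\cosh y}{\sin^22\omega}.$$
The last expression is largest at $y=0$, where it equals $\sin^2(s/2)/\sin^2\omega$. Since $|\operatorname{Re}\arctan\zeta|\le\arctan|\zeta|$ on $\mathbb D$, we obtain $h(\Phi(z))\le\Phi(|z|)$. For $\kappa=1$, we have $\Phi(z)=(\frac4\pi\arctan\sqrt z)^2$, and the same inequality follows from $h(\zeta^2)=(\operatorname{Re}\zeta)^2$.

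In both cases, differentiation gives (1.4), and (F1) applies to $-\Phi(-z)$ with $a=1$. Take $F(z)=\Phi(\rho z)/\Phi(\rho)$ with $\rho<1$ close to $1$. □

**Lemma 2.2.** *Let $C>1$, $a\ge0$, and let $\ell\ge1$ be an integer. Suppose that $0\le S_n\le C(a+S_n-S_{n-\ell})$ for $n\ge1$, where $S_n=0$ for $n\le0$. If $\limsup S_n^{1/n}<(C/(C-1))^{1/\ell}$, then $S_n\le Ca$ for all $n$.*

*Proof.* The hypothesis gives $S_n-Ca\ge\frac C{C-1}(S_{n-\ell}-Ca)$. One positive value of $S_n-Ca$ would therefore force the excluded growth. □

## 3. MAIN RESULTS

**Assumption 3.1.** $A$ is $\alpha$-co-coercive, $B$ is maximal monotone, $\lambda>0$, and (1.1) has a solution $x^*$.

We encode the inertial parameters by
$$G(z)=z+(1-z)\sum_{j=1}^d\theta_jz^j=\sum_{j=1}^{d+1}g_jz^j,\qquad\mu=G'(1)=1-\sum_{j=1}^d\theta_j.$$
Every real polynomial with $G(0)=0$ and $G(1)=1$ arises in this way. Write $1-G=(1-z)\Gamma$, so that $\Gamma(1)=\mu$. A polynomial $p=\sum p_jz^j$ acts on sequences by $(pv)^k=\sum p_jv^{k-j}$. In this notation, (1.2) reads $w=Gx$.

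---
**Algorithm 1** Anchored multi-step inertial forward-backward method

1: Choose $G$ and $x^0\in H$.

2: For $k=1,2,\dots$, compute
$$w^k=x^0+\sum_{j=1}^{\min\{d+1,\,k-1\}}g_j\Big(1-\frac jk\Big)(x^{k-j}-x^0),\qquad x^k=Tw^k.$$

---

For the upper bounds, we impose the following condition on $G$.

**Assumption 3.2.** There are numbers $c>0$ and $c_{ij},a_{ij}\ge0$ ($i=1,2$; $1\le j\le\ell_0$) such that the functions
$$M_i=1+\sum_jc_{ij}|1-z^j|^2,\qquad L_i=\sum_ja_{ij}|1+z+\dots+z^{j-1}|^2$$
have the following properties:

(i) $L_i>0$ on $\mathbb T$, and $L_i(1)=\sum_ja_{ij}j^2=1$;

(ii) both $\varphi=M_2/M_1$ and $\varphi=L_2/L_1$ satisfy
$$\operatorname{Re}(1-G)-\frac{\kappa}{4\varphi}|G-\varphi|^2\ge c|1-z|^2\quad\text{on }\mathbb T. \tag{3.1}$$

Under this assumption, Harnack's inequality for $\operatorname{Re}(1-G)$ gives $\mu\ge1/2$.

### 3.1. The lower bound

For $\tau\in\Sigma\setminus\{0\}$, define
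$$a(\tau)=\frac\kappa2\Big(1-\frac\tau{|\tau|}\Big),\qquad j(\tau)=\frac{\tau}{1-a(\tau)}, \tag{3.2}$$
and let $a(0)=j(0)=0$. For $\tau\ne0$, we have $\operatorname{Re}a=|a|^2/\kappa$ and $\operatorname{Re}((1-a)/\tau)=h(1/\tau)\ge1$. Thus, on $\mathbb C=\mathbb R^2$, multiplication by $a(\tau)/\lambda$ is $\alpha$-co-coercive, and multiplication by $j(\tau)$ is a resolvent. The corresponding operator $T$ is multiplication by $\tau$.

**Theorem 3.1.** *For every $\kappa>0$, $\ \liminf_{N\to\infty}N\mathcal R_N(\kappa)\ge2m(\kappa)$.*

*Proof.* **Step 1: a polynomial problem.** Let
$$\varepsilon_N=\min_q\max_{\tau\in\Sigma}|(1-\tau)q(\tau)|,$$
where $q$ ranges over the real polynomials of degree at most $N$ with $q(1)=1$. For a minimizer $q$, put
$$n=N+1,\qquad p(\tau)=(1-\tau)q(\tau)/\varepsilon_N,\qquad f_N(v)=p\big(1/\Phi(e^{iv/n})\big).$$
By the maximum principle, $|z^np(1/\Phi(z))|\le1$ in $\mathbb D$. Near $z=1$, the function $h\circ\Phi$ equals $1$ on $\mathbb T$ and has a positive radial derivative. Hence $1/\Phi(z)\in\Sigma$ for $z$ near $1$ with $|z|\ge1$.

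It follows that $f_N$ is holomorphic on a disc $|v|<c_0n$, with $c_0>0$ independent of $N$, and that $|f_N(v)|\le e^{\max\{\operatorname{Im}v,0\}}$ there. So $\{f_N\}$ is a normal family. Each limit $f$ is entire, with $f(0)=0$ and $|e^{iv/2}f(v)|\le e^{|\operatorname{Im}v|/2}$. By (F2), $|f'(0)|\le1/2$. Since $|f_N'(0)|=m(\kappa)/(n\varepsilon_N)$, we get $\liminf N\varepsilon_N\ge2m(\kappa)$.

**Step 2: a hard instance.** By the minimax theorem [23], there is a probability measure $\nu$ on $\Sigma$ with $\int|(1-\tau)q|^2d\nu\ge\varepsilon_N^2$ for all $q$ as above. Regard $H'=L^2(\nu;\mathbb C)$ as a real Hilbert space, and let $x^*$ be the constant function $1$. By (3.2) and a translation, $T'w=x^*+\tau(w-x^*)$ has the form $J'(I-\lambda A')$, with $J'$ firmly nonexpansive and $A'$ $\alpha$-co-coercive.

Let $H_j$ be the real span of $(1-\tau)\tau^i$, $0\le i<j$, with $H_0=\{0\}$. Then $T'H_{j-1}\subset H_j$. Each $w\in H_N$ equals $1-q$ for some $q$ as above, so $\|w-T'w\|\ge\varepsilon_N$.

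**Step 3: arbitrary methods.** For a linear isometry $U:H'\to H$, the map $T=UT'U^*$ is the forward-backward operator with resolvent $UJ'U^*$ and co-coercive part $UA'U^*$. It fixes the unit vector $Ux^*$.

Start a method at $x^0=0$ and construct $U$ while it runs. After the query $w^j$, define $U$ on $H_j\ominus H_{j-1}$, with image orthogonal to $UH_{j-1}$ and to $w^1,\dots,w^j$. After the output $y$, define $U$ on $H_N^\perp$, with image orthogonal to $UH_N$, to all queries and to $y$.

Then $U^*w^j\in H_{j-1}$, so the answer $Tw^j$ depends only on $U|_{H_j}$ and the construction is consistent. Also $U^*y\in H_N$. Therefore $\|y-Ty\|\ge\|U^*y-T'U^*y\|\ge\varepsilon_N$. □

### 3.2. Choice of the inertial parameters

**Lemma 3.1.** *For all $\kappa,\varepsilon>0$, there is a polynomial $G$ satisfying Assumption 3.2 with $\mu<m(\kappa)+\varepsilon$.*

*Proof.* Take $F$ from Lemma 2.1 and put $\varphi=|F|$. This function is smooth and positive on $\mathbb T$, because members of $\mathcal P$ have positive real part there. At first we allow infinite sums with exponentially decaying coefficients.

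**Step 1: $\varphi=M_2/M_1$.** Let $P\in\mathcal P$. For $z\in\mathbb T$ and $y=z+z^{-1}$, partial fractions and symmetry give
$$|P(z)|^2=W(y):=\iint\frac{1-\sigma^2}{(1-\sigma\sigma')(1+\sigma^2-\sigma y)}\,d\nu(\sigma)\,d\nu(\sigma').$$
For some $a>2$, the function $W$ is holomorphic off $[a,\infty)$ and positive on $(-\infty,a)$. It is either constant or maps the upper half-plane into itself. Hence (F1) applies to $-W^{-1/2}$, whose Taylor coefficients of positive order are therefore nonnegative.

Expanding the powers of $z+z^{-1}$, we see that the Fourier coefficients of $1/|P|$ of nonzero index are nonpositive and decay exponentially. Thus
$$M_P(z):=P(1)/|P(z)|=1+\sum_{j\ge1}c_j|1-z^j|^2,\qquad c_j\ge0.$$
If $F(z)=zP(z)$, take $M_1=M_P$ and $M_2=1$. If $F(z)=zP(-z)$, symmetrization gives
$$P(z)P(-z)=\tilde P(z^2),\qquad\tilde P(z)=\iint\frac{2\sigma}{\sigma+\sigma'}\,\frac{d\nu(\sigma)\,d\nu(\sigma')}{1-\sigma^2z},$$
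where the first fraction is read as $1$ at $\sigma=\sigma'=0$. Here $\tilde P\in\mathcal P$ and $\tilde P(1)=P(1)$. Take $M_1(z)=M_{\tilde P}(z^2)$ and $M_2=M_P$.

**Step 2: $\varphi=L_2/L_1$.** For $0<\rho<1$, put $L_i=(1-\rho)^2M_i/|1-\rho z|^2$. Then $L_i>0$, $L_i(1)=1$, and
$$\frac{\rho}{(1-\rho)^2}|1-z|^2L_i=M_i-\frac{1-\rho}{1+\rho}\,M_i\sum_{l\in\mathbb Z}\rho^{|l|}z^l.$$
For $j\ge1$, the $j$th Fourier coefficient of $M_i\sum\rho^{|l|}z^l$ is
$$\rho^j+\sum_{l\ge1}c_{il}(2\rho^j-\rho^{|j-l|}-\rho^{j+l})\ge\rho^j\Big(1+\sum_{l\ge1}c_{il}(2-\rho^{-l}-\rho^l)\Big).$$
For $\rho$ close to $1$, this is positive for all $j$. So $|1-z|^2L_i$ has nonpositive Fourier coefficients of nonzero index. Since it vanishes at $1$, it equals $\sum_ja_{ij}|1-z^j|^2$ with exponentially decaying $a_{ij}\ge0$. This is the required form of $L_i$.

**Step 3: strict inequality.** For $\sigma,\gamma\in(0,1)$, let
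$$\Psi(z)=\frac{(1-\sigma)z}{1-\sigma z},\qquad G_0=(1-\gamma)F+\gamma\Psi,\qquad\eta=\frac\kappa2\Big(\frac F{|F|}-1\Big).$$
Expanding the square gives, on $\mathbb T$,
$$\operatorname{Re}G_0+\frac\kappa{4\varphi}|G_0-\varphi|^2=(1-\gamma)h(F)+\gamma\operatorname{Re}((1+\bar\eta)\Psi)+\frac{\kappa\gamma^2}{4\varphi}|\Psi-F|^2. \tag{3.3}$$
Moreover,
$$\Psi=\frac{(1-\sigma)(z-\sigma)}{|1-\sigma z|^2},\qquad\operatorname{Re}(1-\Psi)=\frac{(1+\sigma)|1-z|^2}{2|1-\sigma z|^2}.$$
With $z=e^{it}$, the function $\operatorname{Re}(\bar\eta\,(z-\sigma))$ is smooth and even in $t$, and it vanishes at $t=0$. It is therefore $O(|1-z|^2)$, uniformly in $\sigma$. So we can fix $\sigma$ close to $1$ such that
$$1-\operatorname{Re}((1+\bar\eta)\Psi)\ge|1-z|^2/16.$$
The last term of (3.3) is $O(\gamma^2|1-z|^2)$, and $h(F)\le1$. For small $\gamma$, it follows that $G_0$ and $\varphi$ satisfy (3.1) with $c=\gamma/32$, and that $G_0'(1)<m(\kappa)+\varepsilon$.

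**Step 4: truncation.** Truncate the series for $G_0$, $M_i$ and $L_i$, and divide each truncation by its value at $1$. The results converge in $C^2(\mathbb T)$. For each of them, the left side of (3.1) is even in $t$ and vanishes at $t=0$. It thus changes by at most $o(1)|1-z|^2$, and sufficiently long truncations satisfy Assumption 3.2. □

From now on, Assumption 3.2 is in force unless stated otherwise, and $\ell=\ell_0+d+2$. The constants $C$, $C_1$, $C_2$, $c_1$ and those in $O(\cdot)$ depend only on $\kappa$, $G$ and the data of that assumption.

Each of the pairs $(M_1,M_2)$ and $(L_1,L_2)$ has the form $\big(\sum_{p\in\mathcal F_1}|p|^2,\ \sum_{p\in\mathcal F_2}|p|^2\big)$. For the first pair, $\mathcal F_i$ consists of $1$ and the polynomials $\sqrt{c_{ij}}(1-z^j)$. For the second, it consists of the polynomials $\sqrt{a_{ij}}(1+\dots+z^{j-1})$.

**Lemma 3.2.** *Take either pair. Let $v^k,s^k\in H$ vanish for $k\le0$, and set*
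$$V=(Gv,v,s),\qquad\mathcal Q_k=\sum_{i=1}^2\sum_{p\in\mathcal F_i}Q_i((pV)^k),\qquad e_k=\|v^k-v^{k-1}\|^2+\|s^k\|^2.$$
*There are $c_1,C>0$ such that, for all $n\ge1$ and with $E=\sum_{n-\ell<k\le n}e_k$,*
$$\sum_{k\le n}\mathcal Q_k+c_1\sum_{k\le n}e_k+\frac\mu2\|v^n\|^2\le C\big(\|v^n\|\sqrt E+E\big).$$

*Proof.* Extend $Q_1$ and $Q_2$ to Hermitian forms on the complexification of $H^3$. For $z\in\mathbb T$, completing the square and using (3.1) gives
$$(Q_1+\varphi Q_2)(G(z)x,x,u)\le-\tfrac1\kappa\big\|u-\tfrac\kappa2(G-\varphi)x\big\|^2-c\varphi|1-z|^2\|x\|^2.$$
Since $G-\varphi=O(|1-z|)$, the right side is at most a negative constant times $\|u\|^2+|1-z|^2\|x\|^2$. By Parseval's identity, square-summable sequences satisfy
$$\sum_k\mathcal Q_k\le-c_1\sum_ke_k. \tag{3.4}$$

Apply (3.4) after redefining $v^k=\rho^{k-n}v^n$ and $s^k=0$ for $k>n$, and let $\rho\uparrow1$. The terms with $k\le n$ are unchanged. For $k>n+\ell$,
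$$\mathcal Q_k=(G(1/\rho)-1)\sum_{p\in\mathcal F_2}p(1/\rho)^2\,\rho^{2(k-n)}\|v^n\|^2,$$
and the sum of these terms tends to $\frac\mu2\|v^n\|^2$.

For $n<k\le n+\ell$, the limits of the vectors $V^l$ entering $\mathcal Q_k$ equal $(v^n,v^n,0)+O(\sqrt E)$. Both $Q_i$ vanish on multiples of $(v^n,v^n,0)$. These $\ell$ terms therefore contribute $O(\|v^n\|\sqrt E+E)$. □

### 3.3. Constant inertial parameters

For a sequence $\{x^k\}$, write $X_k=\max_{k-d\le l\le k}\|x^l-x^*\|$.

**Lemma 3.3.** *Under Assumptions 3.1 and 3.2, every sequence generated by (1.2) satisfies $X_k\le C_2X_0$ for all $k$ and $\sum_k\|x^k-x^{k-1}\|^2<\infty$.*

*Proof.* Translate so that $x^*=0$. For $t\in[0,1]$, the map $tJ^B_\lambda$ is firmly nonexpansive. Hence $tT$ satisfies (2.1), and it fixes $0$. Consider (1.2) with $tT$ in place of $T$.

Apply Lemma 3.2 to $(M_1,M_2)$, with $v^k=x^k$ and $s^k=\lambda(Aw^k-A0)$ for $k\ge1$. By (2.1), $\mathcal Q_k\ge0$ for $k>\ell$. By Lipschitz continuity, the earlier terms are $O(X_0^2)$. With $S_n=\sum_{k\le n}e_k$, Young's inequality gives
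$$S_n+\|x^n\|^2\le C_1(X_0^2+S_n-S_{n-\ell}),$$
where $C_1>1$ is independent of $t$. Also $S_n\le C\sum_{k=0}^nX_k^2$. By Lemma 2.2, there are $\Lambda>1$ and $C_2\ge1$, independent of $t$, such that
$$\limsup X_n^{1/n}<\Lambda\quad\Longrightarrow\quad S_n\le C_1X_0^2\ \text{ and }\ X_n\le C_2X_0\ \text{ for all }n. \tag{3.5}$$

Let $\mathcal T$ be the set of $t\in[0,1]$ for which $X_n\le C_2X_0$ holds for all $n$ and all starting points. This set is closed and contains $0$.

To see that it is open in $[0,1]$, fix an integer $p$ with $C_2+1<\Lambda^p$. The first $p$ iterates are Lipschitz in $t$, with constant $O(X_0)$. So for $t'$ close to a point of $\mathcal T$, we have $X_p\le(C_2+1)X_0$ for all starting points. Iterating gives $\limsup X_n^{1/n}<\Lambda$, and $t'\in\mathcal T$ by (3.5).

Thus $1\in\mathcal T$, and (3.5) gives both assertions. □

Call $(\theta_1,\dots,\theta_d)$ *admissible for $\kappa$* if (1.2) converges weakly to a solution for all $H$, all $A,B$ satisfying Assumption 3.1 with $\lambda/\alpha=\kappa$, and all starting points. Assumption 3.2 is not part of this definition.

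**Theorem 3.2.** *For every $\kappa>0$, the supremum of $\theta_1+\dots+\theta_d$ over all $d$ and all admissible parameters is $1-m(\kappa)$.*

*Proof.* Let the parameters be admissible. Suppose that $G(z)\notin\Omega$ for some $z\in\mathbb D$. Then $z\ne0$ and $\tau=1/G(z)\in\Sigma$. For the planar instance (3.2), the unbounded sequence $x^k=z^{-k}$ satisfies (1.2), which is a contradiction.

Hence $G(\mathbb D)\subset\Omega$. Schwarz's lemma for $\Phi^{-1}\circ G$ gives $G(\rho)\le\Phi(\rho)$ for $0<\rho<1$. Therefore $\mu\ge m(\kappa)$.

By Lemma 3.1, it remains to show that Assumption 3.2 implies admissibility. Fix a solution $x^*$ and put $a^k=\|x^k-x^*\|^2$. By Lemma 3.3, $\{a^k\}$ is bounded, $a^k-a^{k-1}\to0$, and $\sum\|w^k-x^k\|^2<\infty$. By (2.2),
$$a^k-\tfrac\kappa2\|w^k-x^k\|^2\le\|w^k-x^*\|^2=(Ga)^k-\tfrac12\sum_{i,j}g_ig_j\|x^{k-i}-x^{k-j}\|^2.$$
Thus the increments of the bounded sequence $\Gamma a$ are bounded above by a summable sequence, so $\Gamma a$ converges. Since $(\Gamma a)^k-\mu a^k\to0$, the sequence $\{a^k\}$ converges.

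Finally, $\lambda^{-1}(w^k-x^k)+Ax^k-Aw^k$ belongs to $(A+B)x^k$ and tends to $0$. As $A+B$ is maximal monotone, every weak cluster point of $\{x^k\}$ is a solution. Opial's lemma [2] completes the proof. □

### 3.4. The matching upper bound

**Lemma 3.4.** *Let Assumptions 3.1 and 3.2 hold, and let $\|x^0-x^*\|\le R$ with $R>0$. For Algorithm 1, the residuals $r^n=w^n-Tw^n$ satisfy, for all $n,N\ge1$,*
$$\|r^n\|\le CR/n,\qquad\|w^n-x^*\|\le R(1+Cn^{-1/2}), \tag{3.6}$$
$$N\min_{n\le N}\|r^n\|\le2\mu R+C\|r^1\|^2/R+CRN^{-1/3}. \tag{3.7}$$

*Proof.* Translate so that $x^0=0$. Put $u^k=\lambda Aw^k$ and $v^k=kx^k-(k-1)x^{k-1}$ for $k\ge1$, and let both vanish for $k\le0$. Define
$$S_n=\sum_{k=1}^n\big(\|v^k-v^{k-1}\|^2+k(k-1)\|u^k-u^{k-1}\|^2\big),$$
$$E_n=S_n-S_{n-\ell},\qquad D_n=\max_{k\le n}\|v^k\|^2.$$
Algorithm 1 says that $G$ maps the sequence $\{kx^k\}$, extended by zero, to $\{kw^k\}$. Hence $kr^k=-(\Gamma v)^k$. Also, $x^k$ is the mean of $v^1,\dots,v^k$. For $1\le k\le n$, this gives
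$$\|x^k\|+\|w^k\|+k\|r^k\|\le C\sqrt{D_n},\qquad kr^k=-\mu v^n+O(\sqrt{E_n})\ \text{ if }k>n-\ell_0. \tag{3.8}$$

**Step 1: an energy inequality.** Fix $n\ge2\ell$. Put $\xi^k=(w^k,x^k,u^k-u^n)$ and $\Xi^k=k\xi^k$ for $k\ge1$, and let both vanish for $k\le0$. Then
$$\Xi^k-\Xi^{k-1}=((Gv)^k,v^k,s^k),$$
which defines $s^k$. Every quadratic form $Q$ satisfies
$$Q(k\xi^k-l\xi^l)=kl\,Q(\xi^k-\xi^l)+(k-l)\big(kQ(\xi^k)-lQ(\xi^l)\big). \tag{3.9}$$
Taking $Q(w,x,u)=\|u\|^2$ and $l=k-1$, and summing, we get
$$\sum_{k=1}^n\|s^k\|^2=\sum_{k=1}^nk(k-1)\|u^k-u^{k-1}\|^2.$$
By the Cauchy-Schwarz inequality,
$$k\|u^k-u^n\|\le\sqrt{\ell E_n},\qquad n-\ell\le k\le n. \tag{3.10}$$
Lemma 3.2, applied to $(L_1,L_2)$, therefore yields
$$\sum_{i,j}a_{ij}\sum_{k=1}^nQ_i(\Xi^k-\Xi^{k-j})+c_1S_n+\frac\mu2\|v^n\|^2\le C\big(\sqrt{D_nE_n}+E_n\big). \tag{3.11}$$
By (2.1), (3.9) and telescoping,
$$\sum_{k=1}^nQ_i(\Xi^k-\Xi^{k-j})\ge j\sum_{k=n-j+1}^nkQ_i(\xi^k)-\sum_{k=1}^{j-1}k(j-k)Q_i(\xi^k). \tag{3.12}$$

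We estimate the two sums on the right. For $n-\ell_0<k\le n$, (3.8) and (3.10) give
$$kQ_1(\xi^k)=O\big(\sqrt{D_nE_n}+E_n\big),\qquad kQ_2(\xi^k)=k\langle r^k,x^k\rangle+O\big(\sqrt{D_nE_n}\big).$$
For the same $k$, (2.2) and (3.8) give
$$k\langle r^k,x^k\rangle\ge k\langle r^k,x^*\rangle-\tfrac\kappa4k\|r^k\|^2\ge-\mu R\|v^n\|-CR\sqrt{E_n}-CD_n/n.$$

For the last sum in (3.12), let $\ell\le k_0\le n$. By Lipschitz continuity, $w^k$, $x^k$ and $u^k-u^{k_0}$ have norm at most $C(k_0)\|r^1\|$ for $1\le k\le k_0$. Moreover,
$$\|u^{k_0}-u^n\|^2=\Big\|\frac1{k_0}\sum_{k\le k_0}s^k\Big\|^2\le\frac{S_n}{k_0}.$$
The total contribution of these sums to (3.11) is thus at most $C(k_0)\|r^1\|^2+CS_n/k_0$ in absolute value, where the second constant does not depend on $k_0$. Fix $k_0$ so that the second term is at most $c_1S_n/2$.

Since $\sum_ja_{2j}j^2=1$, we conclude that, for $n\ge\max\{2\ell,k_0\}$,
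$$\frac{c_1}2S_n+\frac\mu2\|v^n\|^2-\mu R\|v^n\|\le C\Big(\|r^1\|^2+E_n+\big(R+\sqrt{D_n}\big)\sqrt{E_n}+\frac{D_n}n\Big). \tag{3.13}$$

**Step 2: uniform bounds.** We have $\|r^1\|\le CR$. For each $\delta>0$, (3.13) and Young's inequality give
$$S_n+\|v^n\|^2\le C(\delta)(R^2+E_n)+\delta D_n.$$
This holds for all $n$, since Lipschitz continuity covers any bounded range of $n$. Taking $\delta=1/2$ and using $E_k\le S_n$ for $k\le n$, we get $D_n\le C(R^2+S_n)$. A sufficiently small $\delta$ then gives $S_n\le C(R^2+E_n)$.

For $k>d+1$, Algorithm 1 differs from (1.2) by a term $O((X_{k-1}+R)/k)$ in $w^k$. By Lemma 3.3 and Lipschitz continuity, for each fixed $p$,
$$X_{k+p}\le C_2X_k+C(p)(X_k+R)/k.$$
Thus $\limsup X_k^{1/k}\le(C_2+1)^{1/p}$ for every $p$, and so $\limsup S_n^{1/n}\le1$. Lemma 2.2 now gives
$$S_n\le CR^2,\qquad D_n\le CR^2,\qquad\sum_nE_n\le CR^2. \tag{3.14}$$
Together with (3.8), this proves the first inequality in (3.6).

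**Step 3: the distance.** Put $y^k=x^k-x^*$. Since $ky^k-(k-1)y^{k-1}=v^k-x^*$,
$$k\|y^k\|^2-(k-1)\|y^{k-1}\|^2\le2\langle y^k,v^k-x^*\rangle-\|y^k\|^2\le R^2+2\langle y^k,v^k\rangle.$$
By (2.2), (3.8) and (3.14), $\langle y^k,v^k\rangle\le CR^2/k+CR\sqrt{E_k}$. Summing gives $n\|y^n\|^2\le nR^2+CR^2\sqrt n$. Since $w^n=x^n+r^n$, the second inequality in (3.6) follows.

**Step 4: the constant.** It suffices to consider large $N$. By (3.14), some $n\in[N-N^{2/3},N]$ has $E_n\le CR^2N^{-2/3}$. For this $n$, (3.13) gives
$$\|v^n\|\big(\|v^n\|-2R\big)\le C\big(\|r^1\|^2+R^2N^{-1/3}\big).$$
Hence $\|v^n\|\le2R+C\|r^1\|^2/R+CRN^{-1/3}$. Now (3.7) follows from (3.8). □

**Theorem 3.3.** *Let $\kappa,\varepsilon>0$, let Assumption 3.1 hold in any real Hilbert space, and take $G$ from Lemma 3.1. Run Algorithm 1 for $N_1=\lceil N^{2/3}\rceil$ steps, then restart it from $w^{N_1}$ for $N-N_1$ steps. Let $y$ be a query with the smallest residual. Then*
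$$\|y-Ty\|\le\big(2m(\kappa)+2\varepsilon+CN^{-1/3}\big)\frac{\|x^0-x^*\|}N,$$
*where $C$ depends only on $\kappa$ and $\varepsilon$. Consequently,*
$$\lim_{N\to\infty}N\,\mathcal R_N(\kappa)=2m(\kappa).$$

*Proof.* We may assume that $R=\|x^0-x^*\|>0$ and that $N$ is large. By (3.6), the second run starts within distance $R(1+CN^{-1/3})$ of $x^*$, and its first residual is at most $CRN^{-2/3}$. Applying (3.7) to this run gives the bound. Since $\varepsilon$ is arbitrary, Theorem 3.1 gives the limit. □

**Remark 3.1.** (i) For $\kappa\in(0,4)\setminus\{2\}$, we have $m(\kappa)<\beta$. Indeed, (2.2) applied to (3.2) shows that $\Sigma$ lies in the disc $|\tau-1+\beta|\le\beta$. So $G_\beta(z)=z/(\beta+(1-\beta)z)$ maps $\mathbb D$ onto a disc contained in $\Omega$. Since $\Omega$ is not a disc, $\psi=\Phi^{-1}\circ G_\beta$ is not a rotation. Schwarz's lemma, followed by Hopf's lemma for $\psi(z)/z$, gives $\beta/m(\kappa)=\psi'(1)>1$.

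(ii) No online rule is used for the coefficients. By (3.6), the order $1/n$ holds for the last iterate without a restart. The restart and the selection of the best query serve only to obtain the sharp constant.

(iii) The number $d$ and the constant $C$ depend on $\kappa$ and $\varepsilon$, and we do not estimate them.

For $\lambda=\alpha$, the map $I-\lambda A$ ranges over all firmly nonexpansive maps. This settles the problem raised by Example 1.1.

**Corollary 3.1.** *Let $H$ be infinite-dimensional. Consider compositions $T=T_1T_2$ of two firmly nonexpansive maps on $H$ that have a fixed point within distance $R$ of $x^0$. The smallest residual that a deterministic method can guarantee from $N$ evaluations of $T$ is $(4/\pi+o(1))R/N$.*

## 4. NUMERICAL VALUES

Table 1 evaluates (1.4) and compares it with the earlier bounds. A dash means that the earlier result does not apply.

TABLE 1. Residual constants and total inertia, rounded to two decimals

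| $\kappa=\lambda/\alpha$ | 0.5 | 1 | 1.5 | 2 | 3 | 4 |
|---|---|---|---|---|---|---|
| Halpern constant $2\beta$ in (1.3) | 1.14 | 1.33 | 1.60 | 2 | 4 | – |
| Optimal constant $2m(\kappa)$ | 1.11 | 1.27 | 1.56 | 2 | 3.26 | 5.13 |
| Bound $\frac{1-\beta}{1+\beta}$ on $\theta_1+\theta_2$ in [10] | 0.27 | 0.20 | 0.11 | – | – | – |
| Supremum $1-m(\kappa)$ of $\sum\theta_j$ | 0.45 | 0.36 | 0.22 | 0 | −0.63 | −1.57 |

At the listed steps below $2\alpha$, the gain over (1.3) is a few percent, and Theorem 3.1 shows that no more is available. As $\lambda\uparrow4\alpha$, the ratio of the two residual constants tends to infinity.

## 5. CONCLUSION

For every fixed step, the number $m(\kappa)$ gives both the optimal leading constant of the residual for deterministic methods that use only $T$ and the supremum of the admissible total constant inertia. Both limits are already forced by affine problems, and both can be approached on all nonlinear ones. We have not determined $\mathcal R_N(\kappa)$ for finite $N$, or the optimal constant when $A$ and $B$ are subdifferentials.

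## REFERENCES

[1] F. Alvarez, H. Attouch, An inertial proximal method for maximal monotone operators via discretization of a nonlinear oscillator with damping, Set-Valued Anal. 9 (2001), 3–11.

[2] H.H. Bauschke, P.L. Combettes, Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd ed., Springer, 2017.

[3] R.P. Boas, Entire Functions, Academic Press, 1954.

[4] Q.L. Dong, J.Z. Huang, X.H. Li, Y.J. Cho, Th.M. Rassias, MiKM: multi-step inertial Krasnosel'skii–Mann algorithm and its applications, J. Global Optim. 73 (2019), 801–824.

[5] M. Eiermann, W. Niethammer, R.S. Varga, A study of semiiterative methods for nonsymmetric systems of linear equations, Numer. Math. 47 (1985), 505–533.

[6] P. Giselsson, Nonlinear forward-backward splitting with projection correction, SIAM J. Optim. 31 (2021), 2199–2226.

[7] B. Halpern, Fixed points of nonexpanding maps, Bull. Amer. Math. Soc. 73 (1967), 957–961.

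[8] X. Huang, E.K. Ryu, W. Yin, Tight coefficients of averaged operators via scaled relative graph, J. Math. Anal. Appl. 490 (2020), 124211.

[9] Z. Jia, Y. Shehu, Y. Yao, Anderson acceleration of the proximal point method: the exact adaptive minimax, a spectral phase transition, and optimal safeguarding, arXiv:2607.24643.

[10] L.O. Jolaoso, Y. Shehu, J.-C. Yao, R. Xu, Double inertial parameters forward-backward splitting method: applications to compressed sensing, image processing, and SCAD penalty problems, J. Nonlinear Var. Anal. 7 (2023), 627–646.

[11] S. Kanas, A. Wiśniowska, Conic regions and k-uniform convexity, J. Comput. Appl. Math. 105 (1999), 327–336.

[12] D. Kim, Accelerated proximal point method for maximally monotone operators, Math. Program. 190 (2021), 57–87.

[13] P. Latafat, P. Patrinos, Asymmetric forward–backward–adjoint splitting for solving monotone inclusions involving three operators, Comput. Optim. Appl. 68 (2017), 57–93.

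[14] L. Lessard, B. Recht, A. Packard, Analysis and design of optimization algorithms via integral quadratic constraints, SIAM J. Optim. 26 (2016), 57–95.

[15] J. Liang, Convergence rates of first-order operator splitting methods, PhD thesis, Normandie Université, 2016.

[16] F. Lieder, On the convergence rate of the Halpern-iteration, Optim. Lett. 15 (2021), 405–418.

[17] J.-G. Liu, R.L. Pego, On generating functions of Hausdorff moment sequences, Trans. Amer. Math. Soc. 368 (2016), 8499–8518.

[18] A. Megretski, A. Rantzer, System analysis via integral quadratic constraints, IEEE Trans. Automat. Control 42 (1997), 819–830.

[19] B. Nagy, V. Totik, Sharpening of Hilbert's lemniscate theorem, J. Anal. Math. 96 (2005), 191–223.

[20] A.S. Nemirovsky, Information-based complexity of linear operator equations, J. Complexity 8 (1992), 153–175.

[21] J. Park, E.K. Ryu, Exact optimal accelerated complexity for fixed-point iterations, Proc. 39th International Conference on Machine Learning, PMLR 162, 2022.

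[22] G.B. Passty, Ergodic convergence to a zero of the sum of monotone operators in Hilbert space, J. Math. Anal. Appl. 72 (1979), 383–390.

[23] M. Sion, On general minimax theorems, Pacific J. Math. 8 (1958), 171–176.

[24] G. Zames, P.L. Falb, Stability conditions for systems with monotone and slope-restricted nonlinearities, SIAM J. Control 6 (1968), 89–108.

[25] G. Zhang, X. Bao, L. Lessard, R. Grosse, A unified analysis of first-order methods for smooth games via integral quadratic constraints, J. Mach. Learn. Res. 22 (2021), no. 103.
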